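\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vh}{{\bm h}}
\newcommand{\ve}{{\bm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Polynomial Inapproximability of Indefinite Quadratic Maximization over $L_1$-$L_2$ and Other Norm Balls under Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
A scaled leading eigenvector approximates the maximum of a symmetric quadratic form over $\{\vx\in\R^n:\|\vx\|_1\le1,\ \|\vx\|_2\le 1/\sqrt k\}$, the convex feasible region used to relax sparse PCA, within the factor $n/k$. Assume the planted clique conjecture for polynomial-size circuits, and allow indefinite forms. We prove that for $1\le k\le n^{1-\Omega(1)}$ every polynomial-time algorithm has ratio $\Omega(\min\{\sqrt n,n/k\})$. For $k\ge\sqrt n$ in this range, the eigenvector is therefore optimal up to a constant factor. Under the same conjecture, the ratio over the $L_p$ ball is $\Omega(n^{1/p-1/2})$ for every fixed $1\le p<2$, and it is polynomial in $n$ for every well-scaled norm whose type-2 constant $T$ is polynomial in $n$. For the Euclidean sum of $n$ copies of any well-scaled norm, the ratio is at least $T^2$ up to logarithmic factors. This last bound is attained, up to logarithmic factors, when the norm is symmetric and efficiently computable.
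\end{abstract}

\vspace{1em}

\section{Introduction}
\label{sec:intro}

Let $\bm A\in\R^{n\times n}$ be symmetric and let $R>0$. We study how well one can approximate
\begin{equation}
\label{eq:ineq}
(L_1\text{-}L_2\text{-QM-Ineq})\ \max_{\vx\in\R^n}\ \vx^\top\bm A\vx\quad\text{s.t.}\quad\|\vx\|_1\le1,\ \ \|\vx\|_2\le R .
\end{equation}
With $R=1/\sqrt k$ and equality in the second constraint, this is the relaxation of $k$-sparse principal component analysis (PCA) due to Jolliffe, Trendafilov and Uddin \cite{JTU}. With $R=1$ it is the case $p=1$ of
\begin{equation}
(\text{QPL}p)\ \max_{\vx\in\R^n}\ \vx^\top\bm A\vx\quad\text{s.t.}\quad\|\vx\|_p\le1 .
\end{equation}
Both problems are instances of quadratic maximization over the unit ball of a norm:
\begin{equation}
(\text{QM})\ \ v(\bm A)=\max_{\vx\in\R^n}\ \vx^\top\bm A\vx\quad\text{s.t.}\quad\|\vx\|\le1 .
\end{equation}

Hsia \cite{Hsia} showed that (QPL1) is NP-hard, and Li and Xia \cite{LX} did the same for \eqref{eq:ineq} and for its equality version. In the equality version, subtracting a multiple of the identity shifts the optimal value, so their reduction already makes the sign of the optimum hard to decide. Problem \eqref{eq:ineq} behaves differently. Its optimum is positive exactly when $\bm A$ has a positive eigenvalue, and a scaled leading eigenvector achieves the ratio $nR^2=n/k$. Two questions follow. Can an efficient algorithm do substantially better than this eigenvector, which ignores sparsity? And would a different sparsity-promoting norm give an easier problem?

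Hardness by a polynomial factor does not appear to have been known for \eqref{eq:ineq} or for (QPL$p$). Bhattiprolu \cite{Bh} recently ruled out the factor $2^{\log^{1-\varepsilon}n}$ for (QPL1), unless NP has randomized quasi-polynomial algorithms. He leaves open the extension to fixed $p\in(1,2)$. For general norms, Bhattiprolu, Lee and Naor \cite{BLN} identified the relevant parameter, the \emph{type-2 constant}
\begin{equation}
\label{eq:type}
T=\sup_m T_m,\qquad T_m^2=\max\Big\{\E\Big\|\sum_{i=1}^m g_i\vz_i\Big\|^2:\ \sum_{i=1}^m\|\vz_i\|^2\le1\Big\},
\end{equation}
where the $g_i$ are independent standard Gaussians. When $T$ grows polynomially, they rule out constant factors under the Small-Set Expansion Hypothesis. They also give algorithms for several classes of norms with bounded $T$. Chan, Papailiopoulos and Rubinstein \cite{CPR} used the same hypothesis to rule out constant factors for sparse PCA itself.

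We work under the planted clique conjecture \cite{Jerrum,Kucera}, stated as (PC) below. Every polynomial-time algorithm then has at least the following approximation ratio.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Norm & Lower bound & Achievable\\
\hline
$L_1$-$L_2$, \ $\sqrt n\le k\le n^{1-\Omega(1)}$ & $\Omega(n/k)$ & $O(n/k)$\\
$L_1$-$L_2$, \ $1\le k\le\sqrt n$ & $\Omega(\sqrt n)$ & $O(n/k)$\\
$L_p$, \ $1\le p<2$ & $\Omega(n^{1/p-1/2})$ & $O(n^{2/p-1})$\\
any norm with $T\ge n^\tau$ & $n^{\tau/\lceil\log_2(2/\tau)\rceil-o(1)}$ & $O(T^2\log^4n)$\\
Euclidean sum of $n$ copies of any norm & $\Omega(T^2/\log^6n)$ & $O(T^2\log^4n)$\\
\hline
\end{tabular}
\end{center}
The last two rows assume a mild scaling condition, and their upper bounds are for efficiently computable symmetric norms. For such norms, a ratio $n^{o(1)}$ is achievable if and only if $T=n^{o(1)}$.

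The bounds in the first row match, and those in the last row match up to logarithms. The other rows leave a gap: for (QPL1) we only place the best ratio between $\sqrt n$ and $n$. Our hard instances are indefinite, so we make no claim about positive semidefinite inputs. Since (PC) is an average-case assumption, our results do not imply those of \cite{Bh,BLN}.

Planted clique was connected to sparse eigenvalues by Berthet and Rigollet \cite{BR} and by Koiran and Zouzias \cite{KZ}. Magdon-Ismail \cite{MI} used it to rule out constant factors under an $L_0$ constraint. Our starting matrix is a random sign matrix minus a multiple of the identity. Bandeira, Mixon and Steinerberger \cite{BMS} used such a matrix to exhibit a gap of order $\sqrt n$ between (QPL1) and one semidefinite relaxation. We plant a clique in it and transfer it to an arbitrary norm. The main step is to extract, from the type-2 constant alone, coordinates in which sparse vectors are short while the unit ball has small Gaussian width.

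\section{Main results}
\label{sec:main}

We first fix conventions and recall three classical results. We then give a reduction that is valid for every norm, apply it to ($L_1$-$L_2$-QM-Ineq) and (QPL$p$), and finally treat general norms.

Vectors and matrices are written in bold. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, the spectral norm is $\|\cdot\|_{\rm op}$, and $\vg$ is a standard Gaussian vector. The $\varepsilon_i$ are independent uniform signs, and $c,C$ are positive constants that may change from line to line. We consider families of norms, one on $\R^n$ for each of infinitely many $n$. A family is \emph{well scaled} if
\[
2^{-\mathrm{poly}(n)}\|\vx\|_2\le\|\vx\|\le2^{\mathrm{poly}(n)}\|\vx\|_2\qquad\text{for all }\vx .
\]
An \emph{$\alpha$-approximation}, where $\alpha=\alpha(n)\ge1$, is a randomized polynomial-time algorithm that, given a rational symmetric $\bm A$, returns a number in $[v(\bm A)/\alpha,\,v(\bm A)]$ with probability at least $2/3$. An algorithm that returns a good feasible point yields such a number, so our lower bounds apply to it too.

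Let $G(N,1/2,K)$ be the random graph obtained from $G(N,1/2)$ by turning a uniformly random set of $K$ vertices into a clique. Such a clique can be found in polynomial time when $K=\Omega(\sqrt N)$ \cite{AKS}. We assume that smaller cliques are undetectable, in the following non-uniform sense.
\begin{quote}
\textbf{(PC)} If $K_N=o(\sqrt N)$, then no family of randomized polynomial-size circuits distinguishes $G(N,1/2)$ from $G(N,1/2,K_N)$, with both error probabilities at most $1/3$, for infinitely many $N$.
\end{quote}

\begin{lemma}[Sudakov--Fernique inequality, see \cite{Ver}]
\label{lem:SF}
Let $(\xi_s)$ and $(\eta_s)$ be centered Gaussian processes with $\E(\xi_s-\xi_t)^2\le\E(\eta_s-\eta_t)^2$ for all $s,t$. Then $\E\sup_s\xi_s\le\E\sup_s\eta_s$.
\end{lemma}

\begin{lemma}[Pisier's inequality {\cite[Chapter 2]{Pisier}}]
\label{lem:pisier}
Let $\|\cdot\|$ be a norm on $\R^n$ with $n\ge2$, and let $\psi:\R^m\to\R^n$ satisfy $\E\|\psi(\vg)\|^2\le1$. Then the vectors $\bm f_i=\E[g_i\psi(\vg)]$ satisfy $(\E\|\sum_ig_i\bm f_i\|^2)^{1/2}\le C\log n$, where $C$ is absolute.
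\end{lemma}

\begin{lemma}[Restricted invertibility \cite{BT,SS}]
\label{lem:RI}
Let $\vh_1,\dots,\vh_M\in\R^s$ satisfy $\sum_i\vh_i\vh_i^\top=\bm I$. Then there is a set $I$ of $\max\{1,\lfloor s/4\rfloor\}$ indices such that
\[
\Big\|\sum_{i\in I}t_i\vh_i\Big\|_2^2\ge\frac{s}{4M}\sum_{i\in I}t_i^2\qquad\text{for all real }t_i .
\]
\end{lemma}

For $s\ge4$ this is the main theorem of \cite{SS} with parameter $1/2$. For $s<4$ one takes the longest $\vh_i$. We also use the standard comparison of signs with Gaussians. Writing $g_i=\varepsilon_i|g_i|$ and applying Jensen's inequality to the $|g_i|$ gives
\begin{equation}
\label{eq:signs}
\E\,\Phi(\bm\varepsilon)\le\E\,\Phi\big(\sqrt{\pi/2}\;\vg\big)\qquad\text{for every convex }\Phi .
\end{equation}

We now describe the reduction. A \emph{coordinate system of size $N$} consists of vectors $\vu_1,\dots,\vu_N\in\R^n$ and a matrix $\bm F\in\R^{N\times n}$ with $\bm F\vu_i=\ve_i$ for all $i$. In particular $N\le n$. Given a norm and $r>0$, put
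\[
Y_r=\{\bm F\vx:\ \|\vx\|\le1,\ \|\bm F\vx\|_2\le r\},\qquad
w(r)=\E\max_{\vy\in Y_r}\langle\vg,\vy\rangle .
\]
Let $K$ be an integer with $4\le K\le N$, and let $S$ be a uniformly random $K$-subset of $\{1,\dots,N\}$. We call positive numbers $(\nu,r)$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
\E\Big\|\sum_{i\in S}\varepsilon_i\vu_i\Big\|^2\le\nu^2\qquad\text{and}\qquad 80\,w(r)\le Kr .
\end{equation}
Given a graph $G$ on $N$ vertices, draw signs $\varepsilon_1,\dots,\varepsilon_N$. Let $\bm W$ have zero diagonal, with $W_{ij}=\varepsilon_i\varepsilon_j$ for edges and $W_{ij}=-\varepsilon_i\varepsilon_j$ for non-edges. The instance of (QM) is
\begin{equation}
\label{eq:A}
\bm A=\bm F^\top\Big(\bm W-\frac K2\bm I\Big)\bm F .
\end{equation}

\begin{lemma}
\label{lem:gap}
Let $(\nu,r)$ be admissible. If $G\sim G(N,1/2,K)$, then $v(\bm A)\ge K^2/(40\nu^2)$ with probability at least $0.9$. If $G\sim G(N,1/2)$, then $v(\bm A)\le Kr^2/2$ with probability at least $0.9$.
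\end{lemma}

\begin{proof}
\textbf{Planted graph:}
Let $S$ be the clique and let $\vx=\sum_{i\in S}\varepsilon_i\vu_i$. Then $\bm F\vx=\sum_{i\in S}\varepsilon_i\ve_i$, so
\[
\vx^\top\bm A\vx=K(K-1)-K^2/2\ge K^2/4 .
\]
By Markov's inequality, $\|\vx\|^2\le10\nu^2$ with probability at least $0.9$. Normalizing $\vx$ proves the first claim.

\textbf{Random graph:}
The entries $W_{ij}$ with $i<j$ are now independent uniform signs. Let
\[
Z=\max_{\vy\in Y_r}\vy^\top\bm W\vy\ge0,\qquad \xi_{\vy}=2\sum_{i<j}g_{ij}y_iy_j ,
\]
where the $g_{ij}$ are independent standard Gaussians. For $\vy,\vz\in Y_r$,
\[
\E(\xi_\vy-\xi_\vz)^2\le2\|\vy\vy^\top-\vz\vz^\top\|_F^2
=2\|\vy(\vy-\vz)^\top+(\vy-\vz)\vz^\top\|_F^2\le8r^2\|\vy-\vz\|_2^2 .
\]
Apply \eqref{eq:signs}, then Lemma \ref{lem:SF} with $\eta_\vy=\sqrt8\,r\langle\vg,\vy\rangle$, and then \eqref{eq:adm}. This gives
\[
\E Z\le\sqrt{\pi/2}\cdot\sqrt8\,r\,w(r)\le4r\,w(r)\le Kr^2/20 .
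\]
Hence $Z\le Kr^2/2$ with probability at least $0.9$. Assume this event, let $\|\vx\|\le1$, and put $\vy=\bm F\vx$. If $\|\vy\|_2\le r$, then $\vx^\top\bm A\vx\le Z\le Kr^2/2$. Otherwise $r\vy/\|\vy\|_2\in Y_r$, so
\[
\vy^\top\bm W\vy\le\frac{Z}{r^2}\|\vy\|_2^2\le\frac K2\|\vy\|_2^2 ,
\]
and $\vx^\top\bm A\vx\le0$. In both cases $\vx^\top\bm A\vx\le Kr^2/2$.
\end{proof}

The rescaling in the last step is the usual localization argument for star-shaped sets, as in \cite{BBM}. The next lemma turns the gap into a lower bound.

\begin{lemma}
\label{lem:hard}
Assume (PC), and suppose that (QM) has an $\alpha$-approximation for a well-scaled family of norms. For each of infinitely many $n$, let a coordinate system of size $N\ge n^{\Omega(1)}$, an integer $K$ with $4\le K=o(\sqrt N)$, and an admissible pair $(\nu,r)$ be given. Suppose that $r$, $1/r$ and the entries of $\bm F$ are at most $2^{\mathrm{poly}(n)}$ in absolute value. Then, for all but finitely many of these $n$,
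\[
\alpha>\frac{K}{40\,\nu^2r^2}.
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails infinitely often, and pass to a subsequence on which it fails and $N$ is strictly increasing. Store $\bm F$ in a circuit, rounded to polynomially many bits. Since the norm is well scaled, the precision can be chosen so that rounding changes the value of \eqref{eq:A} by at most $Kr^2/8$. On input $G$, the circuit builds the rounded instance and runs the approximation algorithm. Taking the median of a constant number of runs raises its success probability to $0.9$.

By Lemma \ref{lem:gap}, for $G\sim G(N,1/2)$ the output is at most $5Kr^2/8$ with probability at least $0.8$. For $G\sim G(N,1/2,K)$, we use $K^2/(40\nu^2)\ge\alpha Kr^2$ to see that the output is at least $7Kr^2/8$ with probability at least $0.8$. A stored threshold between these two numbers distinguishes the distributions. The circuit has size $\mathrm{poly}(n)=\mathrm{poly}(N)$, which contradicts (PC).
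\end{proof}

The benchmark for ($L_1$-$L_2$-QM-Ineq) is the following elementary bound.

\begin{lemma}
\label{lem:eig}
For $1/\sqrt n\le R\le1$, the problem ($L_1$-$L_2$-QM-Ineq) has an $O(nR^2)$-approximation.
\end{lemma}

\begin{proof}
Let $\lambda$ be the largest eigenvalue of $\bm A$. If $\lambda\le0$, then $\vx=\bm0$ is optimal. Otherwise $v(\bm A)\le\lambda R^2$, and for a unit leading eigenvector $\vz$ the point $\vz/\sqrt n$ is feasible with value $\lambda/n$. A positive eigenvalue of a rational matrix is at least exponentially small in a polynomial of the input length, so polynomially many bits of precision suffice.
\end{proof}

The same argument, with the point $n^{1/2-1/p}\vz$, gives the ratio $O(n^{2/p-1})$ for (QPL$p$) when $1\le p<2$. We now show that Lemma \ref{lem:eig} cannot be improved when $k=1/R^2$ lies between $\sqrt n$ and $n^{1-\Omega(1)}$.

\begin{theorem}
\label{thm:l1l2}
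Assume (PC). Fix $\beta>0$ and let $R=R(n)$ satisfy $n^{-1/2+\beta}\le R\le1$. Every $\alpha$-approximation for ($L_1$-$L_2$-QM-Ineq) has
\[
\alpha=\Omega\big(\min\{\sqrt n,\ nR^2\}\big).
\]
In particular, if also $R\le n^{-1/4}$, then the optimal ratio is $\Theta(nR^2)$.
\end{theorem}

\begin{proof}
The norm is $\|\vx\|=\max\{\|\vx\|_1,\|\vx\|_2/R\}$. Put
\[
Q=\min\{\sqrt n,nR^2\},\qquad N=\lfloor Q^2\rfloor,\qquad b=\lfloor n/N\rfloor\ge\frac n{2N},
\]
and note that $N\ge n^{\Omega(1)}$. Suppose that $\alpha/Q\to0$ along a subsequence. On this subsequence let
\[
\delta_0=(\alpha/Q)^{1/5},\qquad K=\lceil\delta_0\sqrt N\rceil,\qquad\delta=K/\sqrt N\ge\delta_0 .
\]
Since $\delta_0\ge Q^{-1/5}$ and $\delta_0\to0$, we have $K\to\infty$ and $K=o(\sqrt N)$.

Choose disjoint blocks $B_1,\dots,B_N$ of $b$ coordinates each. Let $\vu_i$ equal $1/b$ on $B_i$ and $0$ elsewhere, and let $(\bm F\vx)_i=\sum_{j\in B_i}x_j$. This is a coordinate system. It remains to find an admissible pair.

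\textbf{Choice of $\nu$:}
A signed sum $\vx$ of $K$ of the $\vu_i$ has $\|\vx\|_1^2=K^2\le K\sqrt N$ for large $n$. Because $nR^2\ge\sqrt N$, it also has
\[
\frac{\|\vx\|_2^2}{R^2}=\frac K{bR^2}\le\frac{2KN}{nR^2}\le2K\sqrt N .
\]
So we may take $\nu^2=2K\sqrt N$.

\textbf{Choice of $r$:}
Let $L=(240/\delta)^2$ and $r=L/\sqrt N$. Every $\vy\in Y_r$ has $\|\vy\|_1\le1$ and $\|\vy\|_2\le r$. For any $t\ge0$, therefore,
\[
\langle\vg,\vy\rangle\le t+r\Big(\sum_{i=1}^N(|g_i|-t)_+^2\Big)^{1/2}.
\]
Moreover,
\[
\E(|g_1|-t)_+^2=\sqrt{2/\pi}\int_0^\infty s^2e^{-(s+t)^2/2}\,ds\le e^{-t^2/2}.
\]
Taking $t=2\sqrt{\ln L}$ gives $w(r)\le2\sqrt{\ln L}+1\le3\sqrt L$. Hence $80\,w(r)\le240\sqrt L=\delta L=Kr$, and $(\nu,r)$ is admissible.

Lemma \ref{lem:hard} now yields
\[
\alpha>\frac K{40\nu^2r^2}=\frac{\sqrt N}{80L^2}\ge c\,\delta_0^4\,Q=\frac{c\,\alpha}{\delta_0}
\]
for all large $n$ in the subsequence. This is impossible because $\delta_0\to0$. The last assertion follows from Lemma \ref{lem:eig}.
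\end{proof}

\begin{corollary}
\label{cor:lp}
Assume (PC). For every fixed $1\le p<2$, every $\alpha$-approximation for (QPL$p$) has $\alpha=\Omega(n^{1/p-1/2})$.
\end{corollary}

\begin{proof}
The case $p=1$ is Theorem \ref{thm:l1l2} with $R=1$. For $p>1$, let $q=p/(p-1)$ and $Q=n^{1/p-1/2}$, and suppose that $\alpha/Q\to0$ along a subsequence. Take $N=n$, $\vu_i=\ve_i$ and $\bm F=\bm I$, and define $\delta_0$ and $K$ as in the previous proof. We have $w(r)\le\E\|\vg\|_q\le C_pn^{1/q}$ for every $r$, so $\nu=K^{1/p}$ and $r=80C_pn^{1/q}/K$ are admissible. Lemma \ref{lem:hard} gives
\[
\alpha>c_pK^{3-2/p}n^{-2/q}\ge c_p\,\delta_0^{3-2/p}Q\ge c_p\,\alpha/\delta_0^3 ,
\]
which is impossible for large $n$.
\end{proof}

We turn to arbitrary norms, where no coordinates are given in advance. For a matrix $\bm F$ with $n$ columns, put
\[
\ell(\bm F)=\big(\E\|\bm F^\top\vg\|_*^2\big)^{1/2}.
\]
Then $w(r)\le\ell(\bm F)$ for every $r$. Also
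\begin{equation}
\label{eq:ideal}
\ell(\bm M\bm F)\le\|\bm M\|_{\rm op}\,\ell(\bm F)
\end{equation}
for every matrix $\bm M$. Indeed, adding a suitable independent centered Gaussian vector to $\bm M^\top\vg$ makes its covariance $\|\bm M\|_{\rm op}^2\bm I$, and Jensen's inequality applies. The next lemma supplies the coordinates. Its first step is the duality argument of Figiel and Tomczak-Jaegermann \cite{FT}.

\begin{lemma}
\label{lem:geom}
For every norm on $\R^n$ with $n\ge2$, and every $1\le m\le n^2$, there is a coordinate system of size $N\le m$ such that
\[
\|\vu_i\|\le1\ \text{ for all }i,\qquad 1\le\ell(\bm F)\le\frac{C\sqrt N\log^2n}{T_m},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\vz_1,\dots,\vz_m$ attain $T_m$ in \eqref{eq:type}, and let $\bm U$ be the matrix with these columns.

\textbf{Duality:}
Let $\psi(\vg)$ be a norming functional of $\bm U\vg$, multiplied by $\|\bm U\vg\|/T_m$. Then $\E\|\psi(\vg)\|_*^2=1$ and $\E\langle\psi(\vg),\bm U\vg\rangle=T_m$. Let $\bm J\in\R^{m\times n}$ have the rows $\E[g_i\psi(\vg)]^\top$. Applying Lemma \ref{lem:pisier} to the dual norm, we obtain
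\[
\operatorname{tr}(\bm J\bm U)=T_m,\qquad\ell(\bm J)\le C\log n .
\]

\textbf{Normalization:}
Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $\bm J\bm U$. Their sum is at least $T_m$, so there is an $s\le m$ with $s\sigma_s\ge T_m/(1+\ln m)$. Let the columns of $\bm P$ be the first $s$ left singular vectors, and set
\[
\bm J_1=\operatorname{diag}(\sigma_1,\dots,\sigma_s)^{-1}\bm P^\top\bm J .
\]
The rows of $\bm J_1\bm U$ are orthonormal. Together with \eqref{eq:ideal}, this gives
\begin{equation}
\label{eq:frame}
\sum_i(\bm J_1\vz_i)(\bm J_1\vz_i)^\top=\bm I,\qquad
\ell(\bm J_1)\le\frac{\ell(\bm J)}{\sigma_s}\le\frac{Cs\log^2n}{T_m}.
\end{equation}

\textbf{Selection:}
Replace each $\vz_i$ by $n_i=\max\{1,\lceil m\|\vz_i\|^2\rceil\}$ copies of $\vz_i/\sqrt{n_i}$. There are now at most $2m$ vectors, each of norm at most $1/\sqrt m$, and the identity in \eqref{eq:frame} still holds. Lemma \ref{lem:RI}, applied to their images under $\bm J_1$, selects $N=\max\{1,\lfloor s/4\rfloor\}$ of them, where $s/8\le N\le m$. Multiply the selected vectors by $\sqrt m$ and call them $\vu_1,\dots,\vu_N$. Then $\|\vu_i\|\le1$, and the matrix $\bm H$ with columns $\bm J_1\vu_i$ satisfies $\|\bm H\bm t\|_2^2\ge(s/8)\|\bm t\|_2^2$ for all $\bm t$.

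Let $\bm F=\bm H^+\bm J_1$, where $\bm H^+$ is the pseudoinverse. Then $\bm F\vu_i=\ve_i$, and by \eqref{eq:ideal} and \eqref{eq:frame},
\[
\ell(\bm F)\le\sqrt{8/s}\;\ell(\bm J_1)\le\frac{C\sqrt N\log^2n}{T_m}.
\]
Finally, $\|\bm F^\top\vg\|_*\ge|\langle\bm F^\top\vg,\vu_1\rangle|=|g_1|$, so $\ell(\bm F)\ge1$.
\end{proof}

The \emph{Euclidean sum} of $M$ copies of a norm is the norm $(\sum_{j=1}^M\|\vx^{(j)}\|^2)^{1/2}$ on vectors $(\vx^{(1)},\dots,\vx^{(M)})\in\R^{Mn}$. By \eqref{eq:type}, it has the same type-2 constant as the original norm.

\begin{theorem}
\label{thm:general}
Assume (PC), and consider any well-scaled family of norms, with type-2 constants $T=T(n)$.
\begin{enumerate}
\item[(i)] Fix $0<\tau\le1/2$ and let $\gamma=\tau/\lceil\log_2(2/\tau)\rceil$. Every $\alpha$-approximation for (QM) has $\alpha\ge c\,n^\gamma/\log^6n$ for all large $n$ with $T\ge n^\tau$.
\item[(ii)] Every $\alpha$-approximation for (QM) over the Euclidean sum of $n$ copies of the norm has $\alpha\ge c\,T^2/\log^6n$ for all large $n$.
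\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $T_m$ is nondecreasing, and $1\le T_m^2\le m$ by the Cauchy--Schwarz inequality. The law of $\sum_ig_i\vz_i$ in \eqref{eq:type} depends only on its covariance, which lies in the convex hull of $\{\vz\vz^\top:\|\vz\|\le1\}$. By Carath\'eodory's theorem, $n(n+1)/2+1\le n^2$ vectors represent this covariance. Hence $T=T_{n^2}$.

By Jensen's inequality, every row of a matrix $\bm F$ has dual norm at most $\ell(\bm F)$. So the matrices given by Lemma \ref{lem:geom} have entries at most $2^{\mathrm{poly}(n)}$, as Lemma \ref{lem:hard} requires. The numbers $r$ and $1/r$ chosen below are polynomially bounded.

\textbf{Part (i):}
Let $m_0=n^2$, $m_{j+1}=\lfloor\sqrt{m_j}\rfloor$ and $L=\lceil\log_2(2/\tau)\rceil$. Then $T_{m_0}^2\ge n^{2\tau}$, whereas $T_{m_L}^2\le m_L\le n^\tau$. So for some $j<L$, the number $m=m_j$ satisfies
\[
T_m^2\ge n^\gamma\,T_{\lfloor\sqrt m\rfloor}^2 .
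\]
Take the coordinate system of Lemma \ref{lem:geom} for this $m$, and write $\omega=C\sqrt N\log^2n/T_m$ for its bound on $\ell(\bm F)$. Since $\omega\ge1$, we have $N\ge c\,n^\gamma/\log^4n$.

Put $K=\lceil\sqrt N/\log n\rceil$. Then $K=o(\sqrt N)$, and $4\le K\le\lfloor\sqrt m\rfloor$ for large $n$. By \eqref{eq:signs} and \eqref{eq:type}, the pair
\[
\nu^2=\frac\pi2K\,T_{\lfloor\sqrt m\rfloor}^2,\qquad r=\frac{80\,\omega}K
\]
is admissible. Lemma \ref{lem:hard} gives
\[
\alpha>\frac{cK^3}{\nu^2\omega^2}\ge\frac{cK^2}{N\log^4n}\cdot\frac{T_m^2}{T^2_{\lfloor\sqrt m\rfloor}}\ge\frac{c\,n^\gamma}{\log^6n}.
\]

\textbf{Part (ii):}
Apply Lemma \ref{lem:geom} with $m=n^2$, and let $N_0\le n$ be the size of the resulting system. Placing this system in each of the $n$ summands gives a coordinate system of size $N=nN_0$ for the Euclidean sum, with $n\le N\le n^2$. The dual of a Euclidean sum is the Euclidean sum of the duals. So the new block-diagonal matrix $\bm F$ has
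\[
\ell(\bm F)\le\omega:=C\sqrt N\log^2n/T .
\]
Again put $K=\lceil\sqrt N/\log n\rceil$, so that $4\le K\le n$ for large $n$. Let $S_j$ be the part of the random set $S$ that belongs to the $j$-th summand. Two distinct random indices belong to the same summand with probability at most $1/n$. By the triangle inequality within each summand,
\[
\E\Big\|\sum_{i\in S}\varepsilon_i\vu_i\Big\|^2\le\E\sum_{j=1}^n|S_j|^2\le K+\frac{K^2}n\le2K .
\]
Thus $\nu^2=2K$ and $r=80\,\omega/K$ are admissible, and Lemma \ref{lem:hard} gives
\[
\alpha>\frac{cK^2}{\omega^2}\ge\frac{c\,T^2}{\log^6n}.\qedhere
\]
\end{proof}

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. For such norms, the lower bounds are complemented by an algorithm. The link between type 2 and algorithms is due to \cite{BLN}, and the rounding is that of Nemirovski, Roos and Terlaky \cite{NRT}. We include the short proof because the exponent of $T$ matters here.

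\begin{lemma}
\label{lem:alg}
For a well-scaled family of symmetric norms that can be evaluated in polynomial time, (QM) has an $O(T^2\log^4n)$-approximation. The same holds for the Euclidean sum of $n$ copies.
\end{lemma}

\begin{proof}
Let $M\in\{1,n\}$ be the number of copies, and let $\varphi(s)=\|\ve_1+\dots+\ve_s\|$. A symmetric norm is monotone in the absolute values of the coordinates. Hence the $a$-th largest coordinate of $\vx\in\R^n$ is at most $\|\vx\|/\varphi(a)$ in absolute value.

Consider the semidefinite program that maximizes $\operatorname{tr}(\bm A\bm X)$ over $\bm X\succeq0$ of order $Mn$ and $t_1,\dots,t_M\ge0$ with $\sum_jt_j\le1$, subject to
\[
\sum_{a=1}^s d^{(j)}_a\le t_j\sum_{a=1}^s\varphi(a)^{-2}\qquad(1\le j\le M,\ 1\le s\le n).
\]
Here $d^{(j)}_1\ge\dots\ge d^{(j)}_n$ are the diagonal entries of the $j$-th block of $\bm X$. These constraints are convex and can be separated by sorting. The choice $\bm X=\vx\vx^\top$, $t_j=\|\vx^{(j)}\|^2$ shows that the optimal value is at least $v(\bm A)$.

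Let $a\le s$ and $q=\lfloor s/a\rfloor$. Applying \eqref{eq:signs} and \eqref{eq:type} to the indicator vectors of $q$ disjoint blocks of size $a$ gives
\[
\varphi(s)^2\le4\varphi(qa)^2\le2\pi T^2(s/a)\,\varphi(a)^2 .
\]
Every feasible point therefore has $d^{(j)}_s\le2\pi T^2(1+\ln n)\,t_j/\varphi(s)^2$. Splitting the indices into dyadic ranges, we get
\begin{equation}
\label{eq:diag}
\Big\|\Big(\sqrt{d^{(j)}_s}\Big)_{s\le n}\Big\|\le\sum_{i=0}^{\lfloor\log_2n\rfloor}\sqrt{d^{(j)}_{2^i}}\;\varphi(2^i)\le C\,T\sqrt{t_j}\,\log^{3/2}n .
\end{equation}

Factor an optimal solution as $\bm X=\bm V\bm V^\top$. After multiplying $\bm V$ on the right by an orthogonal matrix, we may assume that $\bm V^\top\bm A\bm V$ is diagonal. Then $\vx=\bm V\bm\varepsilon$ satisfies $\vx^\top\bm A\vx=\operatorname{tr}(\bm A\bm X)\ge v(\bm A)$ for every choice of signs. By Hoeffding's inequality, with probability at least $3/4$ we have $x_i^2\le2X_{ii}\ln(8Mn)$ for all $i$. On this event, \eqref{eq:diag} gives
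\[
\sum_j\|\vx^{(j)}\|^2\le CT^2\log^4n ,
\]
and normalizing $\vx$ proves the claim. As in Lemma \ref{lem:eig}, a positive optimum is at least exponentially small, so polynomially many bits of precision suffice.
\end{proof}

Theorem \ref{thm:general} and Lemma \ref{lem:alg} together give the following classification.

\begin{corollary}
\label{cor:dichotomy}
Assume (PC), and consider a well-scaled family of symmetric norms that can be evaluated in polynomial time. Then (QM) has an $n^{o(1)}$-approximation if and only if $T=n^{o(1)}$. For the Euclidean sum of $n$ copies, the optimal ratio is $T^2$ up to polylogarithmic factors.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{JTU}
I.~T. Jolliffe, N.~T. Trendafilov, and M.~Uddin.
A modified principal component technique based on the LASSO.
\emph{J. Comput. Graph. Statist.}, 12:531--547, 2003.

\bibitem{Hsia}
Y.~Hsia.
Complexity and nonlinear semidefinite programming reformulation of $\ell_1$-constrained nonconvex quadratic optimization.
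\emph{Optim. Lett.}, 8:1433--1442, 2014.

\bibitem{LX}
L.~Li and Y.~Xia.
The continuous relaxation of sparse PCA is NP-hard.
arXiv:2607.09429, 2026.

\bibitem{Bh}
V.~Bhattiprolu.
Inapproximability of $\ell_1\to\ell_2$ subspace distortion.
arXiv:2611.22531, 2026.

\bibitem{BLN}
V.~Bhattiprolu, E.~Lee, and A.~Naor.
A framework for quadratic form maximization over convex sets through nonconvex relaxations.
In \emph{Proc. STOC}, 2021.

\bibitem{CPR}
S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein.
On the approximability of sparse PCA.
In \emph{Proc. COLT}, 2016. arXiv:1507.05950.

\bibitem{Jerrum}
M.~Jerrum.
Large cliques elude the Metropolis process.
\emph{Random Structures Algorithms}, 3:347--359, 1992.

\bibitem{Kucera}
L.~Ku\v{c}era.
Expected complexity of graph partitioning problems.
\emph{Discrete Appl. Math.}, 57:193--212, 1995.

\bibitem{BR}
Q.~Berthet and P.~Rigollet.
Computational lower bounds for sparse PCA.
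arXiv:1304.0828, 2013.

\bibitem{KZ}
P.~Koiran and A.~Zouzias.
Hidden cliques and the certification of the restricted isometry property.
\emph{IEEE Trans. Inform. Theory}, 60:4999--5006, 2014.

\bibitem{MI}
M.~Magdon-Ismail.
NP-hardness and inapproximability of sparse PCA.
\emph{Inform. Process. Lett.}, 126:35--38, 2017.

\bibitem{BMS}
A.~S. Bandeira, D.~G. Mixon, and S.~Steinerberger.
A lower bound for the Balan--Jiang matrix problem.
arXiv:2405.06154, 2024.

\bibitem{AKS}
N.~Alon, M.~Krivelevich, and B.~Sudakov.
Finding a large hidden clique in a random graph.
\emph{Random Structures Algorithms}, 13:457--466, 1998.

\bibitem{Ver}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Pisier}
G.~Pisier.
\emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press, 1989.

\bibitem{BT}
J.~Bourgain and L.~Tzafriri.
Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis.
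\emph{Israel J. Math.}, 57:137--224, 1987.

\bibitem{SS}
D.~A. Spielman and N.~Srivastava.
An elementary proof of the restricted invertibility theorem.
\emph{Israel J. Math.}, 190:83--91, 2012.

\bibitem{BBM}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Ann. Statist.}, 33:1497--1537, 2005.

\bibitem{FT}
T.~Figiel and N.~Tomczak-Jaegermann.
Projections onto Hilbertian subspaces of Banach spaces.
\emph{Israel J. Math.}, 33:155--171, 1979.

\bibitem{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky.
On maximization of quadratic form over intersection of ellipsoids with common center.
\emph{Math. Program.}, 86:463--473, 1999.

\end{thebibliography}

\end{document}
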